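# Gaussian white noise approximation for the Spektor–Lord–Willis problem using a data-driven partition

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62B15, 62G05

**Keywords:** Spektor–Lord–Willis problem; Inverse problem; Asymptotic equivalence; Le Cam distance; Monotone intensity

**Abstract.** We ask when the whole experiment of observing linear sections of random spheres can be replaced by Gaussian white noise. We consider classes of radius distributions with known maximal radius and with mass bounded above and below. Near the maximal radius they satisfy a von Mises type condition with unknown exponent. Elsewhere, only the mass of short intervals is bounded, by an arbitrary modulus. For these classes, asymptotic equivalence in Le Cam's sense holds if and only if both the modulus and the von Mises remainder vanish at zero, however slowly. When the tail exponent is one and the remainder is linear, we find the exact order of the Le Cam distance for power moduli, logarithmic moduli and small atoms. Monotonicity takes the place of the usual smoothness assumption, and we show that bounded variation cannot play this role.

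## 1. Introduction

Suppose that spheres with independent random radii in $(0,1]$ are scattered in an opaque body, with centers forming a homogeneous Poisson process. Let $\nu$ be the radius distribution multiplied by the mean number of centers per unit volume, and put $\bar\nu(u)=\nu((u,1])$. A linear probe hits a sphere of radius $x$ at a rate proportional to $x^2$, and the squared half-length of the chord is then uniform on $[0,x^2]$. The half-lengths therefore form a Poisson process with intensity $ng$, where $n$ is the size of the experiment and

$$g(u)=2u\,\bar\nu(u),\qquad 0\le u\le1. \tag{1}$$

Recovering $\nu$, or its density $f$ if there is one, is the Spektor–Lord–Willis (SLW) problem.

Sieve estimators for this problem were studied in [16], spectral estimators in [8,17] and kernel estimators in [5]. Ćmiel [3,4] used the wavelet–vaguelette decomposition, which was designed for white noise [7]. His minimax bounds rest on a Gaussian approximation of individual empirical coefficients, and in [4] they require extra smoothness and decay of $f$ at the origin. This raises the question whether the *whole experiment* is asymptotically equivalent to observing

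$$dY(u)=2\sqrt{ng(u)}\,du+dB(u),\qquad 0\le u\le 1, \tag{2}$$

where $B$ is a Brownian motion, and whether the origin is an obstacle. Equivalence would transfer every decision problem with bounded loss at once.

The general theory does not settle this. For densities bounded away from zero, equivalence holds under Hölder smoothness above $1/2$ [13] and fails at $1/2$ [2]. Brown, Carter, Low and Zhang [1] obtained it under Besov conditions of order $1/2$. For monotone functions with Hölder exponent $\alpha$, their bound gives equivalence when $\alpha>1/3$. Ray and Schmidt-Hieber [14] found the order of the Le Cam distance for Hölder exponents in $(1/2,1]$ and densities that are not too small, and showed in [15] that small densities can destroy equivalence. Mariucci [12] allowed a known small factor. The function (1), however, vanishes at both ends of the interval, at the right end to an unknown order, and it need not have any Hölder smoothness.

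We show that the monotonicity of $\bar\nu$ makes smoothness unnecessary. Proposition 1 bounds the Le Cam distance for any class of monotone intensities bounded above and below. Theorem 1 gives a necessary and sufficient condition for equivalence in the SLW problem, over classes described by a concentration modulus and a tail condition at the known maximal radius. In these classes the only obstacles are atoms and irregular behavior of the largest radii. The origin needs no special assumption. Theorem 2 gives the exact order of the distance for three families of moduli, under a stronger tail condition.

We use the coordinate transformations of [1] and the sample splitting of [13]. The new step in the upper bound is to apply them on a partition selected from the data. Related trees were used to estimate monotone densities in [6]. Our lower bounds compare Bayes risks in guessing problems, as in [2,14], and the idea of making these problems asymmetric comes from [14].

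## 2. Partition-based Gaussian approximation

For an intensity $\lambda$ on an interval, let $P_\lambda$ be the law of the Poisson process $X$, and let $W_\lambda$ be the law of $dY=2\sqrt\lambda\,dt+dB$. We write $X(A)$, $Y(A)$ and $\Lambda(A)$ for the count, the increment and the integral of $\lambda$ over $A$. Let $\|P-Q\|=\sup_E|P(E)-Q(E)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\|P-Q\|\le H(P,Q)$ and

$$H^2(P_\lambda,P_{\lambda'})=H^2(W_\lambda,W_{\lambda'})\le\int(\sqrt\lambda-\sqrt{\lambda'})^2. \tag{3}$$

The Le Cam distance $\Delta$ between $(P_\lambda)$ and $(W_\lambda)$ is the infimum of those $\varepsilon$ for which Markov kernels, not depending on $\lambda$, carry each family into the other with total variation error at most $\varepsilon$. Optimal Bayes gains, for gain functions with values in $[0,1]$, differ by at most $\Delta$.

Observations on disjoint intervals are independent, so the intervals can be treated separately and the distances added. A smooth monotone change of variable, under which $\lambda$ transforms as a density, preserves both experiments. For white noise this holds because it acts on $\sqrt\lambda$ as an isometry of $L^2$.

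Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the class. The standard normal distribution function is $\Phi$.

For an interval $I$, let $\mathcal D_j(I)$ be its partition into $2^j$ equal intervals. Put $\kappa(A)=\sup_A\lambda/\inf_A\lambda-1$.

**Lemma 1.** *Let $\Pi$ be a finite partition of an interval into cells $I$, each with a given depth $J_I\ge0$. There are kernels in both directions, depending only on the cells and depths, with the following property. If $\lambda$ is positive and monotone and $\kappa(I)\le C_0$ for all cells, then both squared errors are at most $C\sum_{I\in\Pi}c(I)$, where $C$ depends only on $C_0$ and*

$$c(I)=\frac1{\Lambda(I)}+\Lambda(I)\kappa(I)^4+\sum_{j<J_I}\sum_{A\in\mathcal D_j(I)}\kappa(A)^2+\sum_{A\in\mathcal D_{J_I}(I)}\Lambda(A)\kappa(A)^2 .$$

**Proof.** Let $U$ be an independent uniform variable on $[-1/2,1/2)$, and let $F_m$ be the distribution function of $\mathrm{Bin}(m,1/2)+U$. Theorems 4 and 5 of [1] state that, for $N\sim\mathrm{Poisson}(\Lambda)$, $N'\sim\mathrm{Bin}(m,p)$ and real $\mu$,

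$$H^2\Big(2\,\mathrm{sgn}(N+U)\sqrt{|N+U|},\,\mathcal N(\mu,1)\Big)\lesssim\Lambda^{-1}+(2\sqrt\Lambda-\mu)^2, \tag{4}$$

$$H^2\big(\Phi^{-1}(F_m(N'+U)),\,\mathcal N(\mu,1)\big)\lesssim(2p-1)^2+m(2p-1)^4+\big(\sqrt m(2p-1)-\mu\big)^2. \tag{5}$$

We also need a chain inequality (cf. [10]). If $P$ and $Q$ have successive conditional densities $p_i$ and $q_i$, and $h_i=H^2(p_i,q_i)$, then

$$\|P-Q\|^2\le17\sum_i\mathbf E_Ph_i. \tag{6}$$

To see this, let $\phi(x)=(1-x)_+^2$. For $x,\xi\ge0$,

$$\phi(x\xi)\le\phi(x)+x\phi'(x)(\xi-1)+4(\xi-1)^2.$$

This follows from Taylor's formula if $x\le2$, while for $x>2$ the left side vanishes unless $\xi<1/2$. For $\xi_i=\sqrt{q_i/p_i}$, the variable $\xi_i-1$ has conditional mean $-h_i/2$ and conditional second moment at most $h_i$. Since $|x\phi'(x)|\le1/2$, the product $R=\prod\xi_i$ satisfies $\mathbf E_P\phi(R)\le\frac{17}4\sum\mathbf E_Ph_i$. Now (6) follows from $\|P-Q\|=\mathbf E_P(1-R^2)_+\le2\mathbf E_P(1-R)_+$.

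Apply the transformation in (4) to each $X(I)$. For each $A\in\mathcal D_j(I)$ with $j<J_I$ and halves $A',A''$, apply the one in (5) to $X(A')$, with $m=X(A)$. Use independent copies of $U$, and order the coordinates by depth. They determine the counts successively. Given the preceding coordinates, $X(A')$ is binomial with $p_A=\Lambda(A')/\Lambda(A)$, and $|2p_A-1|\le\kappa(A)$.

We compare this vector with the independent normal variables $Y(I)/\sqrt{|I|}$ and $(Y(A')-Y(A''))/\sqrt{|A|}$. Expanding $\sqrt\lambda$ around the average of $\lambda$ shows that their means are

$$2\sqrt{\Lambda(I)}\,\big(1+O(\kappa(I)^2)\big)\quad\text{and}\quad\sqrt{\Lambda(A)}\,\big(2p_A-1+O(\kappa(A)^2)\big).$$

Also $\mathbf E(\sqrt{X(A)}-\sqrt{\Lambda(A)})^2\le1$. Hence the terms of (6) are bounded by multiples of $\Lambda(I)^{-1}+\Lambda(I)\kappa(I)^4$ and $\kappa(A)^2+\Lambda(A)\kappa(A)^4$. Monotonicity gives $\sum_{A\in\mathcal D_j(I)}\kappa(A)\le\kappa(I)$, so

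$$\sum_{A\in\mathcal D_j(I)}\Lambda(A)\kappa(A)^4\lesssim2^{-j}\Lambda(I)\kappa(I)^4.$$

This accounts for the first three terms of $c(I)$.

To produce $Y$, complete the vector with independent standard normal Haar coefficients. To produce $X$ from $Y$, apply the map that recovers the counts, extended arbitrarily outside its domain, and scatter the points uniformly in the finest intervals. By (3), either operation costs at most the last term of $c(I)$. □

**Lemma 2** (cf. [13]). *Suppose that for each $z$ there are kernels between $(P_\lambda)$ and $(W_\lambda)$, in both directions and measurable in $z$, with errors at most $e(z,\lambda)$. Suppose that each experiment admits a statistic $\hat z$ with $\sup_\lambda\mathbf E_\lambda e(\hat z,\lambda)\le\varepsilon$. Then the distance between $(P_{2\lambda})$ and $(W_{2\lambda})$ is at most $2\varepsilon$.*

**Proof.** By sufficiency, an observation with intensity $2\lambda$ is equivalent to two independent observations with intensity $\lambda$. Compute $\hat z$ from one of them, keep that observation, and transform the other. This shows that $(P_\lambda\otimes W_\lambda)$ is within $\varepsilon$ of both $(P_\lambda\otimes P_\lambda)$ and $(W_\lambda\otimes W_\lambda)$. □

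Let $\mathcal S$ be a class of right-continuous nonincreasing functions $S:[0,1)\to[1/M,M]$. For real $n\ge16$, denote by $\Delta^*_n(\mathcal S)$ the distance between $(P_{2nS})$ and $(W_{2nS})$. Let $v(A)$ be the oscillation of $S$ on $A\cap[0,1)$. Let $\mathcal D$ be the set of dyadic subintervals of $[0,1)$ of length at least $1/n$, and let $3I$ be the concentric triple of $I$. Define

$$\delta(I)=\min\{v(3I)^2,\ (n|I|)^{-1}\}.$$

**Proposition 1.** *For every $h=2^{-j}\in[1/n,1/2]$,*

$$\Delta_n^*(\mathcal S)^2\lesssim\sup_{S\in\mathcal S}\Big\{\frac1{nh}+nh\,v([0,h))^4+nh\,v([1-h,1))^4+\sum_{I\in\mathcal D}\delta(I)\Big\}.$$

**Proof.** Take $\lambda=nS$. For a partition $\Pi\subset\mathcal D$, choose the depths so that all subdivisions end at the finest level of $\mathcal D$, where $n|A|<2$. We have $\kappa(A)\le Mv(A)$ and $v(A)^2\le\delta(A)+n|A|v(A)^4$. Also $\sum_{A\in\mathcal D,\,A\subset I}|A|v(A)^4\le2|I|v(I)^4$. Therefore

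$$\sum_{I\in\Pi}c(I)\lesssim\sum_{I\in\mathcal D}\delta(I)+\sum_{I\in\Pi}\frac1{n|I|}+\sum_{I\in\Pi}n|I|v(I)^4. \tag{7}$$

By Lemmas 1 and 2, it is enough to select $\Pi$, in each experiment, so that the expectation of (7) has the stated bound.

*The partition.* Call $I\in\mathcal D$ an end interval if $0$ or $1$ is one of its endpoints, and inner otherwise. An inner interval has left and right neighbors $I^-,I^+$ of the same length. According to the experiment, put

$$Z_I=\frac{X(I^-)-X(I^+)}{\sqrt{n|I|}}\qquad\text{or}\qquad Z_I=\frac{Y(I^-)-Y(I^+)}{\sqrt{|I|}}.$$

Write $Z_I=z_I+\xi_I$ with $z_I=\mathbf EZ_I$. Monotonicity gives

$$\sqrt{n|I|}\,v(I)\lesssim z_I\lesssim\sqrt{n|I|}\,v(3I). \tag{8}$$

For distinct nested inner intervals $I_1\supset\dots\supset I_k$ we have

$$\mathbf E\exp\big(\pm(\xi_{I_1}+\dots+\xi_{I_k})\big)\le e^{C_1k},\qquad C_1=6e^4M. \tag{9}$$

Indeed, the functions $\varphi_i=(\mathbb 1_{I_i^-}-\mathbb 1_{I_i^+})/\sqrt{|I_i|}$ satisfy $|\langle\varphi_i,\varphi_j\rangle|\le2\cdot2^{-|i-j|/2}$. Thus $\varphi=\pm\sum\varphi_i$ has $\|\varphi\|_2^2\le12k$ and $\|\varphi\|_\infty\le4\sqrt n$. The logarithm of the left side of (9) is $\|\varphi\|_2^2/2$ for white noise. For the Poisson process it is

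$$\int(e^{\varphi/\sqrt n}-1-\varphi/\sqrt n)\,nS\le e^4M\|\varphi\|_2^2/2.$$

Set $\tau=2(C_1+\log8)$. Starting from $[0,1)$, bisect an end interval if it is longer than $h$. Bisect an inner interval if it is not at the finest level and $Z_I>\tau$. Let $\Pi$ be the resulting partition. Its end cells are $[0,h)$ and $[1-h,1)$.

*The third sum in (7).* For inner $I$ above the finest level, (8) and (9) give

$$\mathbf P(I\in\Pi)\le\mathbf P(Z_I\le\tau)\le e^{\tau+C_1-z_I}\lesssim\min\{1,(n|I|v(I)^2)^{-2}\}.$$

The final bound also holds at the finest level, where $n|I|v(I)^2\le2M^2$. Hence

$$n|I|v(I)^4\,\mathbf P(I\in\Pi)\lesssim\min\{n|I|v(I)^4,(n|I|)^{-1}\}\le\delta(I),$$

since a minimum is at most the geometric mean.

*The second sum in (7).* It is at most four times the sum of $(n|I|)^{-1}$ over the bisected intervals. Mark the end intervals longer than $h$ and the inner intervals with $z_I>\tau/2$. The marking is not random, the root is marked, and by (8)

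$$\sum_{I\text{ marked}}\frac1{n|I|}\lesssim\frac1{nh}+\sum_{I\in\mathcal D}\delta(I).$$

Suppose that an unmarked $I$ lies $k$ generations below its nearest marked ancestor $I_0$. If $I$ is bisected, then the $k$ intervals on the path below $I_0$ down to $I$ are all inner and have $\xi>\tau/2$. By (9), this has probability at most $8^{-k}$. There are $2^k$ descendants of $I_0$ in that generation, each of weight $2^k/(n|I_0|)$. The expected contribution of all unmarked intervals attached to $I_0$ is thus at most $\sum_{k\ge1}2^{-k}/(n|I_0|)=1/(n|I_0|)$. □

**Corollary 1.**

(a) *If $n^{-1/4}\le w\le1$ and every $S\in\mathcal S$ oscillates by at most $w$ on intervals of length $6n^{-1/2}$, then $\Delta_n^*(\mathcal S)^2\lesssim w\log(e/w)$.*

(b) *If $0<\alpha\le1$ and $|S(t)-S(t')|\le M|\sqrt t-\sqrt{t'}|^\alpha$ for all $S\in\mathcal S$, then $\Delta_n^*(\mathcal S)^2\lesssim n^{-\alpha/(2\alpha+1)}$.*

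**Proof.** Let $\mu=-dS$. Since $\delta(I)\le\mu(3I)\min\{v(3I),(n|I|)^{-1/2}\}$,

$$\sum_{I\in\mathcal D}\delta(I)\le3\int\sum_{\ell=2^{-j}\ge1/n}\min\{v([t-3\ell,t+3\ell]),(n\ell)^{-1/2}\}\,\mu(dt).$$

In (a), the terms with $n\ell\ge w^{-2}$ sum to $O(w)$. There are $O(\log(e/w))$ other terms, each at most $w$. Choosing $h$ with $w^{-2}\le nh<2w^{-2}$ makes the remaining terms of Proposition 1 $O(w^2)$.

In (b), $v([t-3\ell,t+3\ell])\lesssim(\ell/\sqrt t)^\alpha$. Summing two geometric series bounds the integrand by a multiple of $(n\sqrt t)^{-\alpha/(2\alpha+1)}$. Its integral is $O(n^{-\alpha/(2\alpha+1)})$, because $\mu([0,t])\le Mt^{\alpha/2}$. For $h\asymp n^{-1/(1+\alpha)}$, the remaining terms are $O(n^{-\alpha/(1+\alpha)})$. □

## 3. Asymptotic equivalence

Fix $b\in(0,1)$ and $M\ge2$. Let $\omega:(0,1]\to(0,\infty)$ and $\eta:(0,1]\to[0,M]$ be nondecreasing. Define $\mathcal F(\omega,\eta)$ as the class of measures $\nu$ on $(0,1]$ satisfying the following conditions.

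- **(C1)** $\bar\nu(0)\le M$ and $\bar\nu(b)\ge1/M$.
- **(C2)** $\nu((x,y])\le\omega(y-x)$ for $0\le x<y\le b$.
- **(C3)** On $(b,1]$ the measure $\nu$ has a density $f$, and for some $\gamma\in[1/M,M]$,
$$|(1-x)f(x)-\gamma\bar\nu(x)|\le\eta(1-x)\,\bar\nu(x)\quad\text{for almost every }x\in(b,1).$$

The exponent $\gamma$ depends on $\nu$ and is unknown. When $\eta(0+)=0$, (C3) is a uniform von Mises condition, modeled on $f(x)=C(1-x)^{\gamma-1}$. On $(0,b]$ the measure may be singular. Denote by $\Delta_n(\mathcal F)$ the distance between the SLW experiment and (2) over a class $\mathcal F$.

**Theorem 1.** *If $\omega(0+)=\eta(0+)=0$, then $\Delta_n(\mathcal F(\omega,\eta))\to0$. Otherwise $\liminf_n\Delta_n(\mathcal F(\omega,\eta))>0$.*

**Proof of Theorem 1.** Assume first that $\omega(0+)=\eta(0+)=0$.

*The interval $[0,b]$.* In the variable $t=(u/b)^2$ the intensity is $2n'S(t)$, where $n'=nb^2/2$ and $S(t)=\bar\nu(b\sqrt t)$. This substitution removes the zero of $g$ at the origin. For large $n$, Corollary 1(a) bounds the squared distance by

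$$Cw\log(e/w),\qquad w=\max\{n'^{-1/4},\ \omega(3n'^{-1/4})\}, \tag{10}$$

which tends to zero.

*The interval $(b,1]$.* Put $s=1-u^2$, $s_0=1-b^2$ and $\lambda(s)=\frac n2\bar\nu(\sqrt{1-s})$. The intensity in this variable is $2\lambda$, and we shall apply Lemma 2. By (C1) and (C3), $\lambda$ is positive, $\lambda(s_0)\asymp n$, and almost everywhere

$$0\le\frac{s\lambda'(s)}{\lambda(s)}\le\frac{2M}b,\qquad\Big|\frac{s\lambda'(s)}{\lambda(s)}-\gamma\Big|\le\tilde\eta(s):=\eta(s)+\frac{Ms}b. \tag{11}$$

Let $s_k=2^{-k}s_0$ and $A_k=(s_{k+1},s_k]$. In the Poisson experiment put

$$T_k=\sqrt{X(A_k)},\qquad t_k=\sqrt{\Lambda(A_k)},\qquad\sigma(\gamma)=\Big(\int_{1/2}^1y^\gamma dy\Big)^{1/2}.$$

In the Gaussian experiment put

$$T_k=\frac{Y(A_k)}{2\sqrt{|A_k|}},\qquad t_k=\mathbf ET_k,\qquad\sigma(\gamma)=\sqrt2\int_{1/2}^1y^{\gamma/2}dy.$$

In both cases $\mathbf E(T_k-t_k)^2\le1$, and (11) gives

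$$\sqrt2\le t_k/t_{k+1}\le C,\qquad t_k=\sigma(\gamma)\sqrt{s_k\lambda(s_k)}\;e^{O(\tilde\eta(s_k))}. \tag{12}$$

Fix a large $K$. The constants below do not depend on it. Let $\Omega$ be the event that $|T_k-t_k|\le\sqrt{t_k}$ whenever $t_k\ge\sqrt K$. Chebyshev's inequality and (12) give $\mathbf P(\Omega^c)\lesssim K^{-1/2}$.

Let $p$ be the first index with $T_p\le K^4$, and $q$ the first with $T_q\le K$. Both are almost surely finite. On $\Omega$, for all large $n$, we have $t_p\asymp K^4$ and $t_q\asymp K$. Since $\lambda(s)\gtrsim ns^{2M/b}$, the point $s_p$ then tends to zero uniformly, so we may assume $\tilde\eta(s_p)\le K^{-2}$.

For $k<q$, divide $A_k$ into $m=\lceil T_k^{2/3}\rceil$ equal cells of depth $\lceil\log_2n\rceil$. By (11), $\kappa(A)\lesssim|A|/|A_k|$ for intervals $A\subset A_k$. On $\Omega$, the sum of $c(I)$ over these cells is at most a multiple of

$$\frac{m^2}{t_k^2}+\frac{t_k^2}{m^4}+\frac1m+\frac{t_k^2}{m^2n^2}\lesssim t_k^{-2/3}.$$

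Summing over $k<q$, Lemma 1 gives an error $O(K^{-1/3})$ on $(s_q,s_0]$.

On $(0,s_q]$ we discard the observation to be transformed and simulate its replacement from an extrapolated intensity. Define $\hat\gamma$ by $T_p/T_{p+1}=2^{(1+\hat\gamma)/2}$, truncate it to $[1/M,M]$, and set

$$\hat\lambda(s)=\frac{T_p^2}{\sigma(\hat\gamma)^2s_p}\Big(\frac s{s_p}\Big)^{\hat\gamma}.$$

If $T_p$ or $T_{p+1}$ is not positive, take $\hat\lambda=0$. On $\Omega$, (11) and (12) yield $|\hat\gamma-\gamma|\lesssim K^{-2}$ and

$$|\log(\hat\lambda(s)/\lambda(s))|\lesssim K^{-2}\big(1+\log(s_p/s)\big),\qquad s\le s_p.$$

Moreover, $\log(s_p/s_q)\lesssim\log K$ by (12). Thus, with $\varepsilon=CK^{-2}\log K$,

$$\int_0^{s_q}\big(\sqrt{\hat\lambda}-\sqrt\lambda\big)^2\le s_q\lambda(s_q)\int_0^1\big((e/y)^\varepsilon-1\big)^2dy\lesssim K^{-2}\log^2K.$$

By (3) and Lemma 2, the upper limit of the distance on $(b,1]$ is $O(K^{-1/3})$. Letting $K\to\infty$ proves sufficiency.

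*Necessity.* For $0<z<1$, consider $\mathcal H_z=\int(dP)^z(dP')^{1-z}$. This quantity does not decrease under Markov kernels. By Hölder's inequality it is uniformly continuous in total variation. Its values in two binary experiments therefore differ by $o(1)$ if their Le Cam distance tends to zero.

For two white noise laws, $\mathcal H_{1/3}=\mathcal H_{2/3}$. For Poisson laws with intensities $\lambda_1\ge\lambda_2$,

$$\log\mathcal H_z=\int\big(\lambda_1^z\lambda_2^{1-z}-z\lambda_1-(1-z)\lambda_2\big)\ge-\int(\lambda_1-\lambda_2),$$

and so

$$\log\mathcal H_{1/3}-\log\mathcal H_{2/3}=\frac13\int(\lambda_1^{1/3}-\lambda_2^{1/3})^3.$$

It is thus enough to find pairs in the class whose intensities $\lambda_1\ge\lambda_2$ satisfy

$$\int(\lambda_1-\lambda_2)=O(1),\qquad\liminf_n\int(\lambda_1^{1/3}-\lambda_2^{1/3})^3>0. \tag{13}$$

Let $\nu_0$ be the uniform probability on $(b,1]$. It satisfies (C3) with $\gamma=1$ and zero remainder.

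If $\omega(0+)>0$, add to $\nu_0$ an atom of mass $\min\{1,\omega(0+)\}$, either at $b/2+1/n$ or at $b/2$. The two intensities differ only on an interval of length $1/n$, where they are of order $n$ and have a fixed ratio. This gives (13).

If $a=\eta(0+)>0$, compare $\nu_0$ with the measure whose tail is $\bar\nu_0(u)\min\{1,\sqrt n(1-u)\}^a$. For large $n$ the latter belongs to the class, because $(1-u)f(u)/\bar\nu(u)\in\{1,1+a\}$. The substitution $y=\sqrt n(1-u)$ shows that the first integral in (13) is bounded and that the second tends to $\frac2{1-b}\int_0^1y(1-y^{a/3})^3dy>0$. □

That a jump of a density leads to a Poisson limit is classical [9]. The main content of Theorem 1 is that on $(0,b]$ nothing more than uniform absence of jumps is needed.

## 4. Order of the Le Cam distance

We now show that the preceding bounds are sharp. Let $\mathcal F_1(\omega)$ be the class defined by (C1)–(C3) with $\gamma=1$ and $\eta(x)=Mx$. This tail condition holds, for suitable $M$, whenever $f$ is Lipschitz and positive on $[b,1]$.

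**Theorem 2.** *Write $\Delta_n=\Delta_n(\mathcal F_1(\omega))$ and let $n\to\infty$.*

(i) *If $\omega(h)=h^\alpha$ with $0<\alpha\le1$, then $\Delta_n^2\asymp n^{-\alpha/(2\alpha+1)}$.*

(ii) *If $\omega(h)=(\log(e/h))^{-\beta}$ with $\beta>0$, then $\Delta_n^2\asymp(\log n)^{-\beta}\log\log n$.*

(iii) *If $\omega(h)=a+h$ with $0<a\le1/2$, then $\liminf\Delta_n^2$ and $\limsup\Delta_n^2$ are both of order $a\log(1/a)$, with constants independent of $a$.*

For $\alpha=1$, the order agrees with that found in [14] for Lipschitz densities bounded away from zero. The lower bounds rest on the following comparison.

**Lemma 3.** *On $[0,1]$ let $\chi_-(x)=(1-2x)_+$, $\chi_+(x)=\min\{1,2-2x\}$ and $\lambda_\pm=N(s+w\chi_\pm)$, where $1\le s\le2$ and $0<w\le N^{-1/2}$. Put*

$$\theta=2\|\sqrt{\lambda_+}-\sqrt{\lambda_-}\|_2\asymp w\sqrt N,\qquad\rho=-\tanh(\theta/2).$$

*Let a fair random sign $\epsilon$ select the intensity. Let $d_P$ and $d_W$ be the values of $\mathbf E|\mathbf E[\epsilon\mid\mathrm{data}]-\rho|$ in the two experiments. There are absolute constants $N_0$ and $c_0\in(0,1]$ such that $d_W-d_P\ge c_0w$ for $N\ge N_0$.*

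**Proof.** If $p_\pm$ are the densities of the data, then

$$d=\frac12\int|(1-\rho)p_+-(1+\rho)p_-|=1-\sqrt{1-\rho^2}\int\sqrt{p_+p_-}\,e^{-|\theta+\log(p_+/p_-)|/2}. \tag{14}$$

Write $e^{\psi(t)}=\int p_+^{1/2+it}p_-^{1/2-it}$. The Fourier representation of $e^{-|x|/2}$ gives

$$d_W-d_P=\frac{\sqrt{1-\rho^2}}{2\pi}\int_{\mathbb R}e^{it\theta}\,\frac{e^{\psi_P(t)}-e^{\psi_W(t)}}{t^2+1/4}\,dt. \tag{15}$$

Here $\psi_W(t)=-(t^2+1/4)\theta^2/2$. Put $r=\log(\lambda_+/\lambda_-)\in[0,w]$, $\lambda_0=\sqrt{\lambda_+\lambda_-}$ and $\zeta=\int\lambda_0r^3\asymp Nw^3$. Then

$$\psi_P(t)=\int\lambda_0\big(e^{itr}-\cosh(r/2)-2it\sinh(r/2)\big)=\psi_W(t)-\frac{i\zeta}6\,t\Big(t^2+\frac14\Big)+O\big(Nw^4(1+t^4)\big).$$

Since $r(0)=0$ and $r'\asymp w$ on $(0,1/2)$,

$$\operatorname{Re}\psi_P(t)\le-\int\lambda_0(1-\cos tr)\le-cN\min\{1,t^2w^2\}.$$

Replace the fraction under the integral in (15) by $-i\zeta te^{\psi_W(t)}/6$. On $|t|\le1/w$, Taylor's formula bounds the resulting error by a multiple of

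$$\int_{\mathbb R} e^{-cNw^2t^2}\big(Nw^4(1+t^2)+N^2w^6(1+t^4)\big)dt\lesssim w/\sqrt N.$$

On $|t|>1/w$, both the original and the new integrand contribute $O(we^{-cN})$. Evaluating the Gaussian integral gives

$$d_W-d_P=\sqrt{1-\rho^2}\,\frac{\zeta e^{-\theta^2/8}}{6\theta^2}\,\Phi'(1)+O(w/\sqrt N).$$

The first term is of order $w$, because $\theta\lesssim1$. □

**Proof of Theorem 2.** *Upper bounds.* On $[0,b]$, use Corollary 1(b) in case (i) and the bound (10) in the other two cases.

On $(b,1)$, the logarithmic derivative of $\bar\nu(u)/(1-u)$ is at most $M$ in absolute value. Hence $R(u)=e^{Mu}\bar\nu(u)/(1-u)$ is nondecreasing, Lipschitz, and bounded above and below, uniformly over the class. We have $g=Rk$ with the known factor $k(u)=2u(1-u)e^{-Mu}$. Take $t=\int_u^1k\big/\int_b^1k$ as the new variable. Then $R$ is nonincreasing in $t$, and $|d\sqrt t/du|\asymp1$. Corollary 1(b) with $\alpha=1$ bounds the squared distance on this interval by $Cn^{-1/3}$, which suffices in all three cases.

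*A family for the lower bounds.* Use $t=(u/b)^2$. Divide $[1/2,1)$ into $m$ equal parts, and let $I_i$ be the initial segment of length $\ell\le1/(2m)$ of the $i$th part. Independent fair signs $\epsilon_{i1},\dots,\epsilon_{iL}$ select a member of $\mathcal D_L(I_i)$ by successive bisections, with $+1$ selecting the right half. Spread mass $w$ uniformly on each selected interval, where $mw\le1$. Map these masses to the radius scale and add $\nu_0$.

The resulting measure satisfies (C1) and the tail condition. For intervals in $(0,b]$,

$$\nu((x,x+h])\le w\min\Big\{2+\frac{4mh}b,\ \frac{2^{L+1}h}{b\ell}\Big\}. \tag{16}$$

Outside $\bigcup I_i$ the intensity does not depend on the signs. On $I_i$ it equals $nb^2(s_i+w\chi(t))$, where $s_i=1+(m-i)w\in[1,2]$ and $\chi(t)$ is the fraction of the $i$th mass lying to the right of $t$. The pairs consisting of the signs and the data of the different $I_i$ are therefore independent.

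Let $\rho_{ij}$ be the number $\rho$ of Lemma 3 for $s=s_i$ and $N=N_j:=2^{1-j}nb^2\ell$.

*Case (i).* Take $L=1$, $w=b\ell^\alpha/4$ and $m=\lfloor\ell^{-\alpha}/2\rfloor$, with $\ell$ determined by $N_1w^2=1$. Then $w\asymp n^{-\alpha/(2\alpha+1)}$ and $m\asymp1/w$. Condition (C2) follows from the second bound in (16) for $h\le\ell$, and from the first for $h>\ell$.

An action is a vector $y\in\{-1,1\}^m$. Given the signs and the action, let $V_i$ be independent Bernoulli variables with means $1/2+y_i(\epsilon_{i1}-\rho_{i1})/4$. The gain is the conditional expectation of $\Psi(\sum V_i)$, for a nondecreasing $\Psi$ with values in $[0,1]$.

The signs are independent given the data. In either experiment it is therefore optimal to let $y_i$ be the sign of $\mathbf E[\epsilon_{i1}\mid\text{data}]-\rho_{i1}$. Under this rule the $V_i$ are also unconditionally independent. If their means in the Poisson experiment are $\pi_i$, then by Lemma 3 their means in white noise are at least $\pi_i+c_0w/4$.

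Let $\Psi(x)$ be $1/2+(x-\sum\pi_i)/(8\sqrt m)$, truncated to $[0,1]$. Raise the means $\pi_i$ by $c_0w/4$, one at a time. At each step, Chebyshev's inequality places the sum of the other variables within $\sqrt m+2$ of $\sum\pi_i$ with probability at least $3/4$. On that event one more success increases $\Psi$ by $1/(8\sqrt m)$. Summing over the steps gives $\Delta_n\gtrsim w\sqrt m\asymp\sqrt w$.

*Cases (ii) and (iii).* Take

$$m=\lfloor c_1/w\rfloor,\qquad\ell=\frac1{nb^2w},\qquad L=\Big\lfloor\frac12\log_2\frac1w\Big\rfloor.$$

In (iii), let $w=a/2$ and $c_1=b/4$, so that (16) gives (C2). We may assume that $a$ is small, since the classes increase with $a$.

In (ii), let $w=\omega(n^{-2})/4$ and $c_1=\frac b8\inf_h\omega(h)/h>0$. The first bound in (16) gives (C2) for $h\ge n^{-2}$. For smaller $h$ and large $n$, the second is at most $nh\le\sqrt h\le\omega(h)$.

In both cases, $\ell\le1/(2m)$ for large $n$, and $N_0\le N_j=2^{1-j}/w\le w^{-2}$ for $j\le L$. It remains to prove $\Delta_n\gtrsim\sqrt{wL}$.

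Order the signs lexicographically, and define

$$\bar\epsilon_{ij}=\mathbf E[\epsilon_{ij}\mid\text{data, earlier signs}],\qquad D=\sum_{i,j}|\bar\epsilon_{ij}-\rho_{ij}|.$$

The earlier signs confine the $i$th mass to an interval of length $2^{1-j}\ell$, and only the data in that interval affect $\bar\epsilon_{ij}$. After rescaling to $[0,1]$, the intensity there is $\lambda=N_j(s_i+w\chi)$. Its conditional mean given $\epsilon_{ij}=\pm1$ is exactly the function $\lambda_\pm$ of Lemma 3.

The two conditional laws of these data are mixtures. We claim that they are within $O(N_jw^2)$ in total variation of the laws with intensities $\lambda_\pm$. In the Poisson case, the chi-square divergence equals $\mathbf Ee^U-1$, where

$$U=\int(\lambda-\lambda_\pm)(\lambda^*-\lambda_\pm)/\lambda_\pm$$

and $\lambda^*$ is a conditionally independent copy of $\lambda$. Since $\mathbf EU=0$ and $|U|\le N_jw^2\le1$, the divergence is $O(N_j^2w^4)$. In white noise the same argument applies, with $U$ the inner product of two centered drifts. It compares the mixture with the law having the mean drift, and this drift is within $O(\sqrt{N_j}\,w^2)$ of $2\sqrt{\lambda_\pm}$ in $L^2$. This proves the claim.

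Now $N_jw^2=2^{1-j}w$. The first equality in (14) and Lemma 3 give

$$\mathbf E_WD-\mathbf E_PD\ge mw(c_0L-C)\ge cL. \tag{17}$$

Further, $\mathbf E\bar\epsilon_{ij}^2$ is at most the squared Hellinger distance between the two mixtures. By convexity and (3), this is $O(2^{-j}w)$, and so is $\rho_{ij}^2$. Independence in $i$ and Minkowski's inequality in $j$ give, in both experiments,

$$\sum_{i,j}\mathbf E\bar\epsilon_{ij}^2\lesssim1,\qquad\operatorname{Var}D\lesssim mw\lesssim1. \tag{18}$$

An action now specifies a guess $y_{ij}\in\{-1,1\}$ for every $(i,j)$ and every possible value of the earlier signs. Its score is

$$V=\sum y_{ij}(\epsilon_{ij}-\rho_{ij})\le\mathcal M+D,\qquad\mathcal M:=\sum y_{ij}(\epsilon_{ij}-\bar\epsilon_{ij}).$$

Equality holds when $y_{ij}$ is the sign of $\bar\epsilon_{ij}-\rho_{ij}$.

For any decision rule, reveal first the data and the action, and then the signs in order. The $mL$ terms of $\mathcal M$ are martingale differences bounded by $2$, with conditional variances $1-\bar\epsilon_{ij}^2$. Replace them, from last to first, by independent standard normal variables. Taylor's formula and (18) give, uniformly in $x$ and in the rule,

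$$\Big|\mathbf E\Phi\Big(x+\frac{\mathcal M}{\sqrt{mL}}\Big)-\Phi\Big(\frac x{\sqrt2}\Big)\Big|\lesssim\frac{\sum\mathbf E\bar\epsilon_{ij}^2}{mL}+\frac1{\sqrt{mL}}\lesssim\frac1{\sqrt{mL}}.$$

Use the gain $\Phi((V-\mathbf E_PD)/\sqrt{mL})$. By (18), replacing $D$ by its mean changes the expectations involved by $O((mL)^{-1/2})$. Every Poisson rule therefore gains at most $1/2+C/\sqrt{mL}$. By (17), some Gaussian rule gains at least $\Phi(cL/\sqrt{2mL})-C/\sqrt{mL}$. For small $w$, the number $L$ is large and $L/m$ is small. Hence $\Delta_n\gtrsim\sqrt{L/m}\asymp\sqrt{wL}$. □

## 5. The role of positivity and examples

Positivity of $\nu$ makes $\bar\nu$ monotone. A signed measure would give only bounded variation, and then the conclusion of Corollary 1(a) fails.

**Proposition 2.** *There is an equicontinuous class of functions $S:[0,1]\to[1,2]$, of total variation at most $2$, for which the distance between $(P_{nS})$ and $(W_{nS})$ does not tend to zero.*

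**Proof.** Fix $a\in(0,1]$ and let $\varphi(x)=(1-|2x-1|)_+$. Put

$$J_P=\int_0^1\big((1+a\varphi)\log(1+a\varphi)-a\varphi\big),\qquad J_W=2\int_0^1(\sqrt{1+a\varphi}-1)^2.$$

Differentiation shows that $x\log x-x+1>2(\sqrt x-1)^2$ for $x>1$. We can therefore choose $K$ and $z$ with $KJ_W<z<1<KJ_P$.

Let $\ell=K\log n/n$ and $m=\lfloor1/\ell\rfloor$. Test $S=1$ against the alternatives $S_k(t)=1+a\varphi(t/\ell-k+1)$, $1\le k\le m$, with likelihood ratios $L_k$. Under $S_k$, the variable $\log L_k$ has variance $O(\log n)$ and mean $KJ_P\log n$ or $KJ_W\log n$, according to the experiment.

In the Poisson experiment, the test $\max L_k>n$ has size at most $m/n\to0$ and power tending to one.

In white noise, under the null hypothesis, the variables $L_k\mathbb 1\{L_k\le n^z\}$ are independent and have a common mean tending to one. Their average has variance at most $n^z/m\to0$. Thus $m^{-1}\sum L_k\to1$ in $L^1$, and the size plus the maximal second-kind error of any test is at least $1-o(1)$. The Le Cam distance for this finite family consequently exceeds $1/3$ for large $n$.

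For each $a=1/i$ choose such a family, with $n=n_i\ge i$, and take the union. Its members can be listed as a sequence of continuous functions converging uniformly to $1$, so it is equicontinuous. □

We close with three applications.

- **Besov balls.** A ball in $B_{\sigma pq}$ with $\sigma>0$ and $p\ge1$ is bounded in $L^r[0,1]$ for some $r>1$. By Hölder's inequality, its nonnegative members satisfy (C2) with a power modulus. Theorem 1 covers those that also satisfy (C1) and (C3) with $\eta(0+)=0$. Whatever difficulty the origin causes for estimation is then shared by (2). The classes of [4] themselves are not asymptotically Gaussian: with any nonzero $f$ they contain $2f/n$ and $f/n$, a pair satisfying (13).

- **The test densities of [4].** The Beta(3,2), Bimodal, Step and Swapped Minerbo–Levy densities have tail exponents $\gamma=2,3,1,1$. With $b=0.9$ and $M$ large, they lie in a single class $\mathcal F(\omega,\eta)$ with linear $\omega$ and $\eta$. This includes the Step density, which the adaptive theorem of [4] excludes.

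- **Decreasing densities.** Low and Zhou [11] proved that independent sampling and the accompanying Poisson experiment are asymptotically equivalent over compact sets of densities in $C[0,1]$. Combined with Corollary 1(a), this shows that density estimation is asymptotically equivalent to white noise over every equicontinuous class of nonincreasing densities on $[0,1]$ with values in $[1/M,M]$.
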